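# Adversarial Training Shrinks Confidence and Nothing Else: Classifying Its Data-Independent Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial training is often expected to act as a regularizer. Robin, Pinot and Chevaleyre recently showed that, for two-layer networks, it is not equivalent to any data-independent penalty. We ask a more basic question: is there any data-independent measure of complexity that it is guaranteed *not to increase*? We answer it for the cross-entropy loss, with any number of classes, any attack norm, and any universal model on a cube of dimension at least two. Adversarial training never needs to widen the range of a class probability, nor the range of a difference of two logits. Conversely, every lower semicontinuous measure that it never increases is a monotone function of these ranges. This rules out Lipschitz constants and total variation, but also the lowest predictive entropy and the probability of a group of classes. For $\ell_\infty$ attacks, we further show that a measure tailored to one fixed radius cannot limit capacity below an exponential in the dimension.

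## 1 Introduction

Let $\mathcal D=(\mu,\eta)$ be a classification problem, where $\mu$ is the law of the input and $\eta_k(x)$ is the probability of label $k$ at $x$. A model outputs probabilities $p(x)=\operatorname{softmax}f(x)$. Adversarial training (Madry et al., 2018) minimizes the worst cross-entropy over a ball of radius $\delta$ around each input,

$$
\mathcal R_\delta(\mathcal D;p)=\int\sum_{k}\eta_k(x)\max_{z\in B_\delta(x)}\bigl(-\log p_k(z)\bigr)\,d\mu(x).
$$

The standard risk $\mathcal R=\mathcal R_0$ is minimized by $p=\eta$. We study how the minimizer can move once $\delta>0$.

**Regularization as an identity.** For linear models, the attack can be replaced by a norm of the weights (Xu et al., 2009; Ribeiro et al., 2023). For nonlinear models, the known replacements depend on the data. They include an operator norm (Roth et al., 2020) and weighted total variations (Bungert et al., 2023; Lunk et al., 2026). Robin et al. (2026) show that some such dependence is necessary: on two-layer networks, no data-independent $\Omega$ satisfies $\mathcal R_\delta=\mathcal R+\lambda\Omega+c$ for all distributions, even to first order in $\delta$.

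**Is anything shrunk at all?** One can regularize without satisfying such an identity. It would be enough for the robust solution to be, on every problem, no more complex than the standard one. There is evidence in both directions.

In one dimension, under mild assumptions, attacks reduce the number of components of the optimal decision regions (Frank, 2024). Robust networks are observed to be less confident (Grabinski et al., 2022), which Ledda et al. (2024) analyze through predictive entropy. On the other hand, some specially designed tasks require complex robust classifiers (Nakkiran, 2019; Li et al., 2022), and robustness is sensitive to the input law (Ding et al., 2019). Each of these works concerns a chosen measure of complexity or performance. To our knowledge, the set of all measures that adversarial training shrinks has not been studied.

**Our Contributions.** We determine this set (Theorem 2.3). With $K$ classes, it is generated by the $K(K+1)$ numbers

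$$
\max_x p_k(x),\qquad -\min_x p_k(x),\qquad \max_x\bigl(f_i(x)-f_j(x)\bigr)\quad(i\ne j).
$$

First, a maximum principle shows that these numbers are all shrunk simultaneously (Sec. 3). Second, a change of input law alone can carry any prediction to any location, so no notion of spatial regularity is shrunk (Sec. 4). Third, a convex-geometric argument shows that no other function of the predictions is shrunk (Sec. 5). For universal models, such as two-layer networks of unrestricted width, the result excludes equivalence of *solutions* as well as equivalence of objectives for every regularizer outside this family, however $\lambda$ is tuned.

**Notations.** We fix $K\ge2$, the input space $\mathcal X=[0,1]^d$ and an arbitrary norm, and write $B_\delta(x)=\{z\in\mathcal X:\|z-x\|\le\delta\}$. The set of probability vectors with $K$ positive entries is $\Delta$. Products of vectors are coordinatewise, $\mathbf 1_S$ is the indicator vector of $S$, and $v(S)=\sum_{k\in S}v_k$. The normalization of a positive vector is $\langle v\rangle=v/\sum_k v_k$.

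## 2 Preliminaries

Let $\mathcal P$ be the set of continuous maps $\mathcal X\to\Delta$, called *predictors*, with the uniform topology. Put $\mathcal R^*_\delta(\mathcal D)=\inf_{\mathcal P}\mathcal R_\delta(\mathcal D;\cdot)$. A *universal model* is a dense family $(p_\theta)_{\theta\in\Theta}$ in $\mathcal P$. Examples are $\mathcal P$ itself, and two-layer networks of all widths with biases and a continuous non-polynomial activation (Leshno et al., 1993). By continuity, the infimum of $\mathcal R_\delta$ over such a model is $\mathcal R^*_\delta$.

**Definition 2.1.** A function $\Omega:\Theta\to(-\infty,\infty]$ is *shrunk at radius $\delta$* if, for every $\theta$ and every input law $\mu$, the problem $\mathcal D=(\mu,p_\theta)$ satisfies

$$
\inf\{\mathcal R_\delta(\mathcal D;p_{\theta'}):\Omega(\theta')\le\Omega(\theta)\}=\mathcal R^*_\delta(\mathcal D).
$$

It is *shrunk* if this holds at every radius.

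Here $\theta$ minimizes the standard risk. The definition asks only that nothing be lost by restricting adversarial training to models no more complex than $\theta$.

**Proposition 2.2 (Equivalence implies shrinkage).** *Let $\Omega$ be real-valued. Suppose that for every $\mathcal D$ there is $\lambda>0$ such that either $\mathcal R_\delta-\mathcal R-\lambda\Omega$ is constant on $\Theta$, or $\mathcal R_\delta$ and $\mathcal R+\lambda\Omega$ have a common minimizer. Then $\Omega$ is shrunk at radius $\delta$.*

*Proof.* Let $\theta$ minimize $\mathcal R$. Any $\theta'$ with $\Omega(\theta')>\Omega(\theta)$ is strictly worse than $\theta$ for $\mathcal R+\lambda\Omega$. In the first case, such $\theta'$ can be dropped from the infimum of $\mathcal R_\delta$. In the second, the common minimizer is not one of them. ∎

**The confidence polytope.** For a nonempty compact set $P\subset\Delta$, define

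$$
H(P)=\Bigl\{q\in\Delta:\ \min_{a\in P}a_k\le q_k\le\max_{a\in P}a_k,\quad \frac{q_i}{q_j}\le\max_{a\in P}\frac{a_i}{a_j}\quad\text{for all }i,j,k\Bigr\}.
$$

This is a compact polytope containing $P$, and $H(H(P))=H(P)$. For a predictor we write $H(p)=H(p(\mathcal X))$. It encodes exactly the $K(K+1)$ numbers of the introduction.

**Theorem 2.3.** *Let $d\ge2$.*

*(a) For all $\mu$, $\eta\in\mathcal P$ and $\delta>0$, the infimum $\mathcal R^*_\delta(\mu,\eta)$ is unchanged when predictors are required to take values in $H(\eta)$.*

*(b) Let $\Omega$ be any function on a universal model that is shrunk along a sequence of radii tending to $0$. For every $\theta$, every predictor with values in $H(p_\theta)$ is a uniform limit of predictors $p_{\theta'}$ with $\Omega(\theta')\le\Omega(\theta)$.*

*(c) A lower semicontinuous $\Omega:\mathcal P\to(-\infty,\infty]$ is shrunk if and only if*

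$$
H(p)\subseteq H(\eta)\ \Longrightarrow\ \Omega(p)\le\Omega(\eta)\qquad\text{for all }p,\eta\in\mathcal P.
$$

Part (b) assumes no regularity of $\Omega$, which may depend on the weights in any way. Its proof uses only finitely supported distributions.

**Reduction to finite games.** A *game* has finitely many *sources* $s$. Each has a weight $w_s>0$, a posterior $\eta^s\in\Delta$, and a nonempty set $N_s$ of *sites* that it can reach. The cost is

$$
F(p)=\sum_{s,k}w_s\eta^s_k\max_{z\in N_s}\bigl(-\log p_k(z)\bigr).
$$

We use two kinds of games. In the first, the set of sites $\bigcup_sN_s$ is finite, and $p$ is any map from it to $\Delta$. In the second, $N_s=B_\delta(x_s)$ and $p\in\mathcal P$, so $F$ is the total weight times an adversarial risk.

An *attack* $\pi$ sends masses $\pi_{sk}(z)\ge0$ of class $k$ from $s$ to finitely many sites $z\in N_s$, with $\sum_z\pi_{sk}(z)=w_s\eta^s_k$. Let $\nu(z)=\sum_{s,k}\pi_{sk}(z)$, and call $z$ *active* if $\nu(z)>0$. A pair $(q,\pi)$ is an *equilibrium* if

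$$
\pi_{sk}(z)>0\ \Longrightarrow\ q_k(z)=\min_{N_s}q_k, \tag{1}
$$

$$
\sum_s\pi_{sk}(z)=\nu(z)\,q_k(z)\quad\text{for all }z,k. \tag{2}
$$

Thus each class goes where it is least expected, and $q$ is the posterior after the attack.

**Proposition 2.4.** *Every game has an equilibrium. For any equilibrium $(q,\pi)$ and any $p$,*

$$
F(p)-F(q)=\sum_z\nu(z)\,\mathrm{KL}\bigl(q(z)\,\|\,p(z)\bigr)+\sum_{s,k,z}\pi_{sk}(z)\log\frac{p_k(z)}{\min_{N_s}p_k}. \tag{3}
$$

*In particular, $q$ minimizes $F$. Along every minimizing sequence, $p(z)\to q(z)$ at active sites, and $\min_{N_s}p_k\to\min_{N_s}q_k$ for all $s,k$.*

This duality is known in substance. See Bhagoji et al. (2021) for two classes, and García Trillos and García Trillos (2025) in general. Appendix A.1 proves the form that we need. Games whose balls occupy disjoint compact sets can be played together, by adding the attacks and joining the predictors with a partition of unity.

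## 3 Accepting regularizers by a maximum principle

The positive half of the theorem rests on one observation. If a source sends class $i$ to $z$ and class $j$ to $z'$, then (1) gives $q_i(z)\le q_i(z')$ and $q_j(z')\le q_j(z)$. Hence

$$
\frac{q_i(z')}{q_j(z')}\ge\frac{q_i(z)}{q_j(z)}. \tag{4}
$$

Write $M_k(U)=\sum_{z\in U}\nu(z)q_k(z)$. By (2), this is the mass of class $k$ delivered to $U$.

**Proposition 3.1 (Maximum principle).** *In any equilibrium, $q(z)\in H(\{\eta^s\}_s)$ at every active site $z$.*

*Proof.* All extrema in this proof are taken over active sites.

Let $U$ be the set where $q_i/q_j$ attains its maximum $\rho$. Let $J$ be the nonempty set of sources that send class $i$ to $U$. By (4), they send all of their class $j$ to $U$. Therefore

$$
\rho\sum_{s\in J}w_s\eta^s_j\le\rho M_j(U)=M_i(U)\le\sum_{s\in J}w_s\eta^s_i,
$$

and $\rho\le\eta^s_i/\eta^s_j$ for some $s$.

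Next, let $U$ be the set where $q_k$ attains its maximum $\rho$, and let $J$ consist of the sources that send class $k$ to $U$. By (1), every active site that they can reach lies in $U$, so they send everything to $U$. Therefore

$$
\rho\sum_{s\in J}w_s\le\rho\,\nu(U)=M_k(U)\le\sum_{s\in J}w_s\eta^s_k, \tag{5}
$$

and $\rho\le\eta^s_k$ for some $s\in J$.

Finally, let $U$ be the set where $q_k$ attains its minimum $\rho$, and let $J$ consist of the sources that send anything to $U$. By (1), they send all of their class $k$ to $U$. Both inequalities in (5) are then reversed, and $\rho\ge\eta^s_k$ for some $s$. ∎

Theorem 2.3(a) follows by discretization (Appendix A.2). For two classes, the proposition says that predictions stay between the extreme values of the posterior. This is close to the layered description of the binary optimum by Bhagoji et al. (2021). The obvious multiclass guess would be the convex hull of the posteriors, but Section 5 shows that this guess is false.

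## 4 Rejecting regularizers by relaying predictions

Call a class $\mathcal C\subseteq\mathcal P$ *$\delta$-stable* if $\inf_{\mathcal C}\mathcal R_\delta((\mu,\eta);\cdot)=\mathcal R^*_\delta(\mu,\eta)$ for all $\eta\in\mathcal C$ and all $\mu$. If $\Omega$ is shrunk at radius $\delta$, each sublevel class $\{p_{\theta'}:\Omega(\theta')\le\Omega(\theta)\}$ is $\delta$-stable. We show that stable classes are large. The first tool is a tree of overlapping balls, along which the prediction at the root is imposed on every other point.

**Proposition 4.1 (Relay).** *Let the sources $x_s$ form a rooted tree, each within distance $\delta$ of its parent, with all $\eta^s_k\ge\beta>0$. Suppose that the children of each source $s$ have total weight at most $\beta^2w_s$. Then the constant predictor $\bar\eta=\langle\sum_sw_s\eta^s\rangle$ belongs to an equilibrium in which $\nu(x_s)\ge w_s$ for every non-root $s$.*

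*Proof.* Assign to each non-root $s$ the quota $(w_s/\beta)\bar\eta$, to be delivered at $x_s$. Each coordinate of this quota lies in $[w_s,w_s/\beta]$.

Process the tree from the leaves to the root. A source $s$ first completes the quotas of its children. In class $k$ this costs at most $\beta w_s\le w_s\eta^s_k$, which it can afford. It then leaves its remaining mass at $x_s$. This remainder is at most $w_s$ in each class, so it does not exceed the quota of $s$.

At the end, all quotas are met exactly. They and the total mass are proportional to $\bar\eta$, so the remainder of the root is too. This gives (2), and (1) holds for any constant predictor. ∎

### 4.1 Rejection of spatial regularity

Fix a class $\mathcal C$ that is $\delta$-stable for arbitrarily small radii, which we call *stable radii*. Call $Q\subseteq\Delta$ *free* if, for any distinct $z_1,\dots,z_n\in(0,1)^d$ and any $a^1,\dots,a^n\in Q$, some sequence in $\mathcal C$ satisfies $p(z_i)\to a^i$ for all $i$.

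**Proposition 4.2.** *If $d\ge2$ and $\eta\in\mathcal C$, then $\eta(\mathcal X)$ is free.*

*Proof.* Fix $\varepsilon>0$. Choose $u_i\in(0,1)^d$ with $\|\eta(u_i)-a^i\|_\infty\le\varepsilon$, so that the $2n$ points $u_i,z_i$ are distinct.

There are pairwise disjoint arcs joining $u_i$ to $z_i$ in $(0,1)^d$. Indeed, the diffeomorphisms of a connected manifold of dimension at least two act transitively on ordered tuples of distinct points (Michor and Vizman, 1994), and we can apply one to $n$ disjoint segments. Choose a stable radius $\delta$ for which the arcs are more than $2\delta$ apart.

On the $i$-th arc, place sources $u_i=x_0,\dots,x_L=z_i$ with consecutive distances at most $\delta$. Give $x_l$ the posterior $\eta(x_l)$ and the weight $t^l$, where $t=\min(\varepsilon,\beta^2)$ and $\beta=\min_{x,k}\eta_k(x)$. The root carries at least a fraction $1-t$ of the weight of its arc. The average posterior on that arc is therefore within $2\varepsilon$ of $a^i$.

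By stability, $\mathcal C$ contains a minimizing sequence for this game. By Propositions 4.1 and 2.4, its values at $z_i$ converge to these averages. Let $\varepsilon\to0$. ∎

In particular, no equicontinuous class containing a nonconstant predictor is stable at arbitrarily small radii. This already rejects the Lipschitz constant. For two-layer networks with a Lipschitz activation, it also rejects weight decay and the path norm.

### 4.2 Rejection at a fixed radius

The previous argument uses small radii. In high dimension, a single radius gives a quantitative version, which applies to regularizers that depend on $\delta$ in any way.

**Proposition 4.3.** *Consider $\ell_\infty$ attacks with $d\ge2$ and $\delta<1/16$. Let $\eta\in\mathcal P$ have all entries at least $\beta>0$, and suppose $\max\eta_k-\min\eta_k=\gamma>0$ for some $k$. There is $\varepsilon_0>0$, depending only on $\beta,\gamma,\delta$, with the following property. If a class $\mathcal C$ satisfies*

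$$
\inf_{\mathcal C}\mathcal R_\delta((\mu,\eta);\cdot)<\mathcal R^*_\delta(\mu,\eta)+\varepsilon_0\quad\text{for all }\mu,
$$

*then, for some $\tau$, the sets $\{p_k>\tau\}$ with $p\in\mathcal C$ have VC dimension at least $\frac1{40}\lceil 1/(2\delta)\rceil^{d-1}$.*

At $\delta=8/255$, the bound is $16^{d-1}/40$. The exponential lower bounds of Nakkiran (2019) and Li et al. (2022) use specially constructed tasks. Here *every* nonconstant posterior works, including a logistic function of one coordinate, and only the input law is chosen.

*Proof sketch.* Take two distant points with different posteriors, and a grid on a hyperplane between them. Connect each grid point by a relay to either one of the two. Every choice of connections forces a different pattern of predictions on the grid, and (3) controls the cost of missing it. The full proof is in Appendix A.3.

## 5 Rejecting based on exchanges of classes

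Section 4 shows that a shrunk regularizer cannot take into account where a prediction is made. It remains to find which sets of predictions it can tell apart.

### 5.1 Leaving the convex hull with three points

Let $a,b,c\in\Delta$, $t>0$ and $\lambda\in[0,1]^K$. Put

$$
a'=\langle a+t\lambda c\rangle,\qquad b'=\langle b+t(\mathbf 1-\lambda)c\rangle.
$$

We say that $a'$ is obtained from $a,b,c$ by an *exchange* if, for every $k$,

$$
\lambda_k>0\Rightarrow a'_k\le b'_k,\qquad\qquad\lambda_k<1\Rightarrow b'_k\le a'_k. \tag{6}
$$

An exchange describes a game on three collinear points. Let $\|e\|=1$. Place sources at $z-\delta e$, $z+\delta e$ and $z+3\delta e$, with posteriors $a,c,b$ and weights $1,t,1$. The first sends everything to $z$, and the last sends everything to $z+2\delta e$. The middle one sends $t\lambda c$ to $z$ and the rest to $z+2\delta e$.

The two outer balls are disjoint, so there is a continuous $\varphi:\mathcal X\to[0,1]$ equal to $1$ on the first and $0$ on the last. By (6), the predictor $q=\varphi a'+(1-\varphi)b'$ and this attack form an equilibrium. Hence every optimal predictor has $p(z)=a'$.

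For example, take $t=1/4$, $\lambda=(1,0,1,0)$ and

$$
a=\tfrac1{10}(2,3,2,3),\qquad b=\tfrac1{10}(3,2,3,2),\qquad c=\tfrac1{10}(4,1,1,4).
$$

Then $a'=\frac1{15}(4,4,3,4)$ and $b'=\frac1{15}(4,3,4,4)$ satisfy (6). The event $y\in\{1,2\}$ has probability $1/2$ at all three inputs. Yet every robust optimum gives it probability $8/15$ at $z$. Adversarial training thus becomes confident about a coarse label that is independent of the input.

**Proposition 5.1.** *Let $Q$ be free. If $a'$ is a convex combination of two points of $Q$, or is obtained from points of $Q$ by an exchange, then $Q\cup\{a'\}$ is free.*

The proof places a small copy of the game above at each target point (Appendix A.4).

### 5.2 Identifying the sets closed under exchange

**Proposition 5.2.** *If a nonempty compact convex set $Q\subset\Delta$ is closed under exchanges, then $Q=H(Q)$.*

*Proof sketch.* Suppose $Q$ has nonempty interior. Let $h\cdot q\ge0$ be the unique supporting inequality at a boundary point $a$. Let $S$ consist of a largest and a smallest coordinate of $h$. Unless the inequality bounds a single probability, small exchanges can add to $a$ either the classes in $S$ or those outside $S$. Both $\mathbf 1_Sh$ and $\mathbf 1_{S^c}h$ then support $Q$ at $a$. Uniqueness forces $h=\mathbf 1_Sh$, so the inequality bounds a ratio. Appendix A.5 gives the full proof, including sets with empty interior.

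The last ingredient passes from finite sets of inputs to the whole cube. It is proved in Appendix A.6.

**Proposition 5.3.** *If $Q$ is free, every predictor with values in $Q$ is a uniform limit of elements of $\mathcal C$.*

*Proof of Theorem 2.3(b) and (c).* Let $\eta=p_\theta$, and let $\mathcal C$ be the sublevel class of $\Omega$ at $\theta$. Consider the free sets $Q$ with $\eta(\mathcal X)\subseteq Q\subseteq H(\eta)$. There is one by Proposition 4.2. Freeness is a condition on finite subsets, so Zorn's lemma gives a maximal one, $Q$.

The closure of a free set is free, so $Q$ is compact. Convex combinations and exchanges of points of $Q$ stay in $H(\eta)$, by convexity and Proposition 3.1. By Proposition 5.1 and maximality, they stay in $Q$. Proposition 5.2 now gives $Q=H(Q)\supseteq H(\eta)$, and Proposition 5.3 proves (b).

For (c), note that $H(p)\subseteq H(\eta)$ holds exactly when $p$ takes values in $H(\eta)$. Necessity follows from (b) and lower semicontinuity. Sufficiency follows from (a). ∎

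The theorem separates measures of confidence that look interchangeable. The largest predicted probability and the largest logit margin are shrunk. For $K=4$, the example above shows that $\max_x(p_1+p_2)$ is not. For $K=3$, neither is the largest negative entropy $\max_x\sum_kp_k\log p_k$. To see this, let $\eta$ trace a level curve of the entropy near the uniform vector. The curve bounds a strictly convex region, so the polygon $H(\eta)$ contains a point of lower entropy. The constant predictor at that point violates (c).

## 6 Weakening and Bypassing Shrinkage

Across all distributions, adversarial training controls the confidence polytope and nothing else. Any guarantee that it produces a smoother model must therefore use more assumptions. We discuss three possibilities.

**Restricting the dimension.** Relays need room to pass each other, and the hypothesis $d\ge2$ cannot be dropped. The following statement, proved in Appendix A.7, is a cross-entropy counterpart of the result of Frank (2024).

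**Proposition 6.1.** *For $d=1$ and $K=2$, the total variation of $p_1$ is shrunk on $\mathcal P$.*

**Restricting the input law.** Our relays have geometrically decaying weights. Accordingly, the constant $\varepsilon_0$ in Proposition 4.3 is independent of $d$ but exponentially small in $1/\delta$. Our results do not say that adversarial training roughens models on natural data. It would be useful to know which further measures are shrunk when, for instance, $\mu$ is log-concave.

**Restricting the model.** If shrinkage fails for two-layer networks of unrestricted width, the same distribution witnesses failure at every sufficiently large width, because the optimal risks converge. We do not classify the regularizers that are shrunk at one fixed width, which is the setting of Robin et al. (2026). That question remains open.

## A Proofs

### A.1 Proof of Proposition 2.4: equilibria

Let $(q,\pi)$ be an equilibrium. By the definition of an attack and by (1),

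$$
F(p)=-\sum_{s,k,z}\pi_{sk}(z)\log\min_{N_s}p_k,\qquad F(q)=-\sum_{s,k,z}\pi_{sk}(z)\log q_k(z).
$$

Subtracting, inserting $\log p_k(z)$ and using (2) gives (3). The finitely many terms in (3) are nonnegative, so each tends to zero along a minimizing sequence. This proves the convergence statements. It remains to prove existence.

*Finitely many sites.* Minimize $\sum_{s,k}w_s\eta^s_kt_{sk}$ over real variables $t_{sk}$ and $u_k(z)$, subject to

$$
t_{sk}+u_k(z)\ge0\quad(z\in N_s),\qquad\qquad\sum_ke^{u_k(z)}\le1.
$$

This convex program is strictly feasible and has compact sublevel sets. It therefore has a solution with nonnegative Lagrange multipliers $\pi_{sk}(z)$ and $\nu(z)$. Stationarity reads

$$
\sum_z\pi_{sk}(z)=w_s\eta^s_k,\qquad\sum_s\pi_{sk}(z)=\nu(z)e^{u_k(z)}.
$$

Put $q(z)=\langle e^{u(z)}\rangle$. Then $q(z)\ge e^{u(z)}$, with equality when $\nu(z)>0$ by complementary slackness. This gives (2). If $\pi_{sk}(z)>0$, then $\nu(z)>0$, and $q_k(z)=e^{-t_{sk}}\le q_k(z')$ for all $z'\in N_s$. This gives (1).

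*Balls.* Let $I(x)=\{s:x\in B_\delta(x_s)\}$. Choose one representative point for each nonempty value of $I$, and take an equilibrium $(\tilde q,\pi)$ on these sites. Extend $\tilde q$ to $\mathcal X$ as a function of $I$, arbitrarily where $I$ is empty. Put $m_{sk}=\min_{B_\delta(x_s)}\tilde q_k$.

Since balls are closed, each $y$ has a neighbourhood on which $I\subseteq I(y)$. Take a finite partition of unity $(\varphi_l)$ subordinate to such neighbourhoods of points $y_l$, and set $q=\sum_l\varphi_l\,\tilde q(y_l)\in\mathcal P$. If $z\in B_\delta(x_s)$ and $\varphi_l(z)>0$, then $y_l\in B_\delta(x_s)$. Hence $q_k\ge m_{sk}$ on $B_\delta(x_s)$.

An active site $z$ receives each class $k$ from some source $s$, so $q_k(z)\ge m_{sk}=\tilde q_k(z)$. Both vectors sum to one, so $q(z)=\tilde q(z)$. Thus $(q,\pi)$ is an equilibrium. ∎

### A.2 Proof of Theorem 2.3(a): general distributions

The argument works for every $d\ge1$. Fix $p\in\mathcal P$ and $r,\varepsilon>0$. Choose a finite set $Z\subset\mathcal X$ whose open $r$-balls cover $\mathcal X$, and put $N(x)=Z\cap B_{\delta+r}(x)$.

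Group the points $x$ according to the value of $N(x)$. Each group of positive $\mu$-measure becomes a source with that set of sites. Its weight is its measure, and its posterior is the $\mu$-average of $\eta$ over the group. For each $z\in Z$, add a source with sites $\{z\}$, weight $\varepsilon$ and posterior $\eta(z)$.

All posteriors lie in the convex set $H(\eta)$, and all sites are active in any attack. By Proposition 3.1, an equilibrium $q$ takes values in $H(\eta)$.

Let $\bar q=\sum_z\varphi_z\,q(z)$, where $(\varphi_z)$ is a partition of unity subordinate to the $r$-balls. Then $\bar q$ takes values in $H(\eta)$, and $\bar q_k\ge\min_{N(x)}q_k$ on $B_\delta(x)$. Therefore

$$
\mathcal R_\delta(\mathcal D;\bar q)\le F(q)\le F(p|_Z)\le\mathcal R_{\delta+r}(\mathcal D;p)+\varepsilon|Z|\max_{x,k}\bigl(-\log p_k(x)\bigr).
$$

Let $\varepsilon\to0$ and then $r\to0$. The right side tends to $\mathcal R_\delta(\mathcal D;p)$, because $\log p$ is uniformly continuous and $\mathcal X$ is convex. ∎

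### A.3 Proof of Proposition 4.3: rejection at a fixed radius

Put

$$
t=\min(\beta^2,\gamma/8),\qquad L=\lceil2/\delta\rceil,\qquad\varepsilon_0=t^L\gamma^2/256.
$$

There are $u,v\in\mathcal X$ with $\|u-v\|_\infty\ge1/4$ and $|\eta_k(u)-\eta_k(v)|\ge\gamma/2$. Indeed, start with a maximizer and a minimizer of $\eta_k$. If they are closer than $1/4$, take a third point at distance at least $1/2$ from the first. It is at distance at least $1/4$ from both, and forms a suitable pair with one of them.

After relabelling, assume $v_1-u_1\ge1/4$. Let $\tau=(\eta_k(u)+\eta_k(v))/2$. Let $G\subset[0,1]^{d-1}$ be the regular grid with $\lceil1/(2\delta)\rceil$ values per coordinate, endpoints included. Its spacing exceeds $2\delta$. Write $N=|G|$ and $z_g=((u_1+v_1)/2,\,g)$.

Given $A\subseteq G$, draw the broken line $u\to(u_1,g)\to z_g$ for each $g\in A$, and the broken line $v\to(v_1,g)\to z_g$ for each $g\notin A$. Lines of different types are more than $2\delta$ apart. If either point is on a first segment, their first coordinates differ by at least $1/8$. Otherwise they lie above different grid points.

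Each line has length at most $3/2$. Place $L$ equally spaced sources on it after its origin, ending at $z_g$, with weights $t,\dots,t^L$. Give the origins $u$ and $v$ the weights $|A|$ and $N-|A|$, omitting an origin of weight zero. All posteriors are given by $\eta$, and the total weight is at most $2N$.

Proposition 4.1 applies to both trees and gives $\nu(z_g)\ge t^L$. The average posterior of each tree is within $t$ of that of its root. The $k$-th coordinates of these averages thus lie on the sides of $\tau$ determined by $u$ and $v$, at distance at least $\gamma/8$ from $\tau$.

Suppose $\mathbf 1\{p_k>\tau\}$ disagrees with this pattern at $m$ of the points $z_g$. By (3) and Pinsker's inequality, the excess risk of $p$ is at least

$$
\frac{m\,t^L}{2N}\cdot\frac{\gamma^2}{32}.
$$

By hypothesis, some $p\in\mathcal C$ therefore has $m<N/4$.

As $A$ is arbitrary, the patterns realized by $\mathcal C$ cover $\{0,1\}^N$ with Hamming balls of radius $N/4$. By Hoeffding's inequality, each ball has at most $2^Ne^{-N/8}$ elements. So there are at least $e^{N/8}$ patterns. If their VC dimension is $D$, then $1\le D\le N$, and Sauer's lemma gives $(eN/D)^D\ge e^{N/8}$. The function $x\log(e/x)$ increases on $(0,1]$ and is smaller than $1/8$ at $x=1/40$. Hence $D>N/40$. ∎

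### A.4 Proof of Proposition 5.1: enlarging free sets

**Lemma A.1.** *Let $Q$ be free and let $\delta$ be a stable radius. Consider a game on balls with distinct centres in $(0,1)^d$ and posteriors in $Q$. Then $\mathcal C$ contains a minimizing sequence for its cost $F$.*

*Proof.* Fix $\varepsilon>0$. By freeness, some $\eta\in\mathcal C$ satisfies $e^{-\varepsilon}\le\eta_k(x_s)/\eta^s_k\le e^\varepsilon$ for all $s,k$. Let $F'$ be the cost with posteriors $\eta(x_s)$. Losses are nonnegative, so $e^{-\varepsilon}F\le F'\le e^\varepsilon F$. By stability,

$$
\inf_{\mathcal C}F\le e^\varepsilon\inf_{\mathcal C}F'=e^\varepsilon\inf_{\mathcal P}F'\le e^{2\varepsilon}\inf_{\mathcal P}F.\qquad∎
$$

Now take distinct interior points $z_i$ with target values in $Q\cup\{a'\}$. At each $z_i$, build one of three games.

- If the target lies in $Q$, put one source at $z_i$ with that posterior, and leave its mass there.
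- If the target is $\alpha a+(1-\alpha)b$ with $a,b\in Q$ and $0<\alpha<1$, put sources at $z_i\pm\delta e$, with posteriors $a,b$ and weights $\alpha,1-\alpha$. Send everything to $z_i$.
- If the target comes from an exchange, use the game of Section 5.1.

In the first two cases, use the constant predictor equal to the target. In all cases we obtain an equilibrium in which $z_i$ is active and carries its target value.

The balls of the $i$-th game lie within $4\delta$ of $z_i$. For a small stable radius, the games are therefore disjoint and inside the open cube. Lemma A.1 and Proposition 2.4 give the required sequence. ∎

### A.5 Proof of Proposition 5.2: sets closed under exchange

The claim is trivial for a single point. Otherwise, we reduce to a set with nonempty interior in a possibly smaller simplex, while keeping the following property.

> $(*)$ If $a,b,c\in Q$, $a_k\ne b_k$ for all $k$, and $S=\{k:a_k<b_k\}$, then $\langle a+t\mathbf 1_Sc\rangle\in Q$ for all small $t>0$.

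*Step 1: removing constant coordinates.* Let $E$ be the set of coordinates that are not constant on $Q$. Then $m=q(E)$ is constant on $Q$. Put $Q'=\{q_E/m:q\in Q\}$, where $q_E$ is the restriction of $q$ to $E$.

Take $a,b,c\in Q$ with $a_k\ne b_k$ on $E$, and let $S=\{k\in E:a_k<b_k\}$. Set $\lambda=1$ on $S$, $\lambda=0$ on $E\setminus S$, and $\lambda=\kappa:=c(S)/m$ outside $E$. Then $\sum_k\lambda_kc_k=\kappa m+\kappa(1-m)=\kappa$. Outside $E$ we have $a_k=b_k=c_k$, and it follows that $a'_k=b'_k=a_k$ there.

On $E$, the strict inequalities between $a$ and $b$ persist for small $t$. So (6) holds, $a'\in Q$, and $Q'$ satisfies $(*)$.

Every $q\in H(Q)$ has the prescribed values outside $E$ and satisfies $q_E/m\in H(Q')$. It therefore suffices to prove $Q'=H(Q')$. We may thus assume that $Q$ satisfies $(*)$ and has no constant coordinate.

*Step 2: merging proportional coordinates.* Let $V$ be the linear span of $Q$. Let $V_0$ be the set of vectors in $V$ with sum zero, which is the direction space of $Q$. Call $u\in V_0$ *generic* if none of its coordinates vanishes. Generic vectors are dense in $V_0$.

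For generic $u$, apply $(*)$ with $a$ in the relative interior of $Q$ and $b=a+\varepsilon u$. This shows that $V$ is invariant under multiplication by $\mathbf 1_{\{u>0\}}$.

Put two coordinates in the same *block* if they have the same sign in every generic vector. There are at least two blocks, since vectors in $V_0$ sum to zero. The indicator of a block $B$ is a finite product of indicators $\mathbf 1_{\{u>0\}}$, so $\mathbf 1_BV\subseteq V$.

Let $i,j\in B$. The nonzero linear forms $u_i$ and $u_j$ have the same sign on a dense subset of $V_0$, so $u_i=\gamma u_j$ on $V_0$ for some $\gamma>0$. For $c\in Q$ and another block $B'$, the vector

$$
\mathbf 1_Bc-\frac{c(B)}{c(B')}\mathbf 1_{B'}c
$$

lies in $V_0$. Hence $c_i=\gamma c_j$. Thus there are constants $\gamma_k>0$ such that $q_k=\gamma_k\,q(B)$ for all $q\in Q$ and $k\in B$. The ratio bounds force the same relations on $H(Q)$.

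Let $r\ge2$ be the number of blocks. The map $q\mapsto(q(B))_B$ sends $V$ onto $\mathbb R^r$, because $\mathbf 1_Bc\in V$ for each $B$. The image $Q''$ of $Q$ therefore has nonempty interior in the simplex with $r$ classes. By the relations $q_k=\gamma_kq(B)$, the set $Q''$ satisfies $(*)$, and the map sends $H(Q)$ injectively into $H(Q'')$. It suffices to prove $Q''=H(Q'')$.

*Step 3: sets with nonempty interior.* Assume now that $Q$ satisfies $(*)$ and has nonempty interior in the hyperplane $\sum_kq_k=1$ of $\mathbb R^r$. A full-dimensional closed convex set is the intersection of its supporting half-spaces at the points where the supporting hyperplane is unique (Rockafellar, 1970, Theorem 18.8).

Let $a$ be such a point. Write its half-space as $h\cdot q\ge0$, with $h\ne0$ and $h\cdot a=0$. Any vector that is nonnegative on $Q$ and vanishes at $a$ is a multiple of $h$. Since $a$ is positive, $h$ has entries of both signs. We show that $h\cdot q\ge0$ bounds either one probability or one ratio. It then holds on $H(Q)$, which finishes the proof.

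If $h$ is constant outside one coordinate $k$, the inequality bounds $q_k$. Suppose this is not the case. Let $i$ and $j$ index a largest and a smallest entry of $h$, and put $S=\{i,j\}$. Some $k\notin S$ has $h_k<h_i$, since $h$ is not constant outside $j$. Some $l\notin S$ has $h_l>h_j$, since $h$ is not constant outside $i$.

Let $v=\mathbf 1_S/|S|-\mathbf 1_{S^c}/|S^c|$, and let $e_1,\dots,e_r$ be the standard basis. For small $\varepsilon>0$, consider

$$
u=e_i-e_k+\varepsilon v,\qquad u'=e_l-e_j-\varepsilon v.
$$

These vectors have sum zero, no zero entry, and positive inner product with $h$. The first is positive exactly on $S$, and the second exactly on $S^c$.

The cone of feasible directions of $Q$ at $a$ is convex and dense in the half-space defined by $h$, so it contains $u$ and $u'$. Apply $(*)$ with $b$ slightly displaced from $a$ in each of these directions. Since $h\cdot a=0$, we obtain

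$$
(\mathbf 1_Sh)\cdot c\ge0\quad\text{and}\quad(\mathbf 1_{S^c}h)\cdot c\ge0\qquad\text{for all }c\in Q.
$$

At $c=a$ these two quantities add up to zero, so both vanish. The nonzero vector $\mathbf 1_Sh$ is therefore a multiple of $h$. Hence $h$ is supported on $\{i,j\}$, and the inequality bounds $q_j/q_i$. ∎

### A.6 Proof of Proposition 5.3: uniform approximation

We use the fact that, for evenly spread inputs, the robust optimum stays close to the posterior. Morris and Murray (2024) prove results of this kind for binary decision regions. The version needed here follows from (4).

Let $g\in\mathcal P$ take values in $Q$, let $\beta=\min_{x,k}g_k(x)$, and fix $\varepsilon>0$. Choose $r>0$ such that every $\log(g_i/g_j)$ varies by at most $\varepsilon/2$ between points at distance at most $r$. Choose $\kappa$ with $\|\cdot\|\le\kappa\|\cdot\|_\infty$.

For a stable radius $\delta$, cut $\mathcal X$ into $\lceil\kappa/\delta\rceil^d$ equal cubes. Put a source of weight one and posterior $g(x_s)$ at each centre $x_s$. The balls of these sources cover $\mathcal X$. Let $(q,\pi)$ be an equilibrium. We claim that, when $\delta$ is small enough,

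$$
\min_{B_\delta(x_s)}q_j\ge e^{-\varepsilon}g_j(x_s)\qquad\text{for all }s,j. \tag{7}
$$

Suppose (7) fails for a source at $x_0$ and a class $j$. This source sends mass at least $\beta$ of class $j$ to sites where $q_j<e^{-\varepsilon}g_j(x_0)$. At each such site, some class $i$ has $q_i\ge g_i(x_0)$. By the pigeonhole principle, there is an $i$ for which the sets

$$
U_l=\Bigl\{z\in B_{(2l+1)\delta}(x_0):\ z\text{ active},\ \frac{q_i(z)}{q_j(z)}>\rho\Bigr\},\qquad\rho=e^\varepsilon\frac{g_i(x_0)}{g_j(x_0)},
$$

satisfy $M_j(U_0)\ge\beta/K$.

A source that sends class $i$ to $U_l$ lies within $(2l+2)\delta$ of $x_0$. By (4), it sends all of its class $j$ to $U_{l+1}$. If $(2l+2)\delta\le r$, its posterior satisfies $g_i/g_j\le e^{-\varepsilon/2}\rho$. Summing over these sources gives

$$
\rho M_j(U_l)\le M_i(U_l)\le e^{-\varepsilon/2}\rho\,M_j(U_{l+1}).
$$

The total weight $\lceil\kappa/\delta\rceil^d$ is therefore at least $(\beta/K)\exp\bigl(\tfrac\varepsilon2\lfloor r/(2\delta)\rfloor\bigr)$. This is impossible for small $\delta$, which proves (7).

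By Lemma A.1 and Proposition 2.4, some $p\in\mathcal C$ satisfies $p_j\ge e^{-2\varepsilon}g_j(x_s)$ on $B_\delta(x_s)$, for all $s,j$. Both $p$ and $g$ sum to one, so $\|p-g(x_s)\|_\infty\le2\varepsilon$ on each ball. For small $\delta$, uniform continuity of $g$ gives $\|p-g\|_\infty\le3\varepsilon$ on $\mathcal X$. ∎

### A.7 Proof of Proposition 6.1: dimension one

Use the game of Appendix A.2, where $Z$ is a grid of mesh smaller than $r$ that contains $0$ and $1$. Let $\bar q$ be the piecewise linear interpolation of the equilibrium $q$. The risk bound there still holds, so it suffices to show $\mathrm{TV}(\bar q_1)\le\mathrm{TV}(\eta_1)$. We may assume $q$ is not constant.

Call *peak* a maximal run $U$ of consecutive sites on which $q_1$ is constant, and whose adjacent sites have smaller values. Each $N_s$ is a run of consecutive sites. By (1), a source that sends class $1$ to a peak $U$ has $N_s\subseteq U$. Inequality (5) therefore applies, and the value of $q_1$ on $U$ is at most $\eta^s_1$ for one such source.

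The posterior of this source is an average of $\eta$ over points in the convex hull of $N_s$. Hence the convex hull of $U$ contains a point where $\eta_1$ is at least the value of the peak. Using class $2$ instead, the convex hull of each valley contains a point where $\eta_1$ is at most the value of the valley.

Peaks and valleys alternate, include the two end runs, and have disjoint convex hulls. Summing the successive differences gives $\mathrm{TV}(\bar q_1)\le\mathrm{TV}(\eta_1)$. ∎
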